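# Contexts Are Not Free: Cross-Learning with Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under complete cross-learning, playing an action reveals its reward in every context. Balseiro, Golrezaei, Mahdian, Mirrokni and Schneider showed that with $K$ unrelated actions, any number of contexts can then be handled with the single-context regret $\tilde O(\sqrt{KT})$. They proposed improving this by exploiting concavity in the action. We determine, up to logarithmic factors, how much can be gained.

With one context, concavity gives regret $\tilde\Theta(\sqrt T)$ in every fixed dimension $d$. With $C$ contexts, we show that the minimax regret is $\tilde\Theta(\min\{\sqrt{CT},T^{(d+1)/(d+2)}\})$, so the learner can profit from concavity or from cross-learning, but not from both. If rewards are also affine in $m$ context features, the minimax regret is $\tilde\Theta(\min\{\sqrt{CT},T^{(k+2)/(k+4)}\})$, where $k=\min\{d,m\}$. The lower bounds hold even for i.i.d. contexts from a known distribution. For first-price auctions with win/loss feedback and regular competing bids, the minimax regret is $\tilde\Theta(T^{3/5})$.

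**Keywords:** contextual bandits, cross-learning, bandit convex optimization, first-price auctions

## 1. Introduction

A contextual bandit learner sees a context, picks an action and collects a reward. With $C$ contexts, $K$ actions and $T$ rounds, the optimal regret against the best map from contexts to actions is of order $\sqrt{CKT}$. Balseiro et al. (2018) observed that in many economic settings the outcome of an action also shows what it would have earned in the other contexts. Under this *complete cross-learning*, they obtained regret $\tilde O(\sqrt{KT})$ when either the rewards or the contexts are stochastic. Many contexts then cost no more than one.

Continuous actions are handled by applying this bound to a grid, which in dimension $d$ gives $\tilde O(T^{(d+1)/(d+2)})$. Balseiro et al. close by suggesting that structure such as concavity could do better. There is a natural target. With one context, concavity gives $\tilde O(\sqrt T)$ in every fixed dimension (Agarwal et al. 2013, Lattimore 2020). If contexts remained free, cross-learning would give the same rate.

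We show that this target is unattainable. Algorithms for concave rewards succeed by concentrating their samples near the maximizer, and different contexts have different maximizers. A concave function of $k$ variables can hide independent perturbations of height $\epsilon$ in about $\epsilon^{-k/2}$ places, and a known linear tilt can move the maximizer to any of them. Each place needs its own $\epsilon^{-2}$ samples. We also give algorithms that match the resulting lower bounds.

### 1.1 Bidding against Regular Competition

A bidder in a first-price auction who has value $v$ and bids $b$ earns $(v-b)F(b)$ in expectation, where $F$ is the distribution function of the highest competing bid. Suppose that she learns only whether she won. For arbitrary $F$, the optimal regret is $\tilde\Theta(T^{2/3})$, whether her value is fixed or varies (Balseiro et al. 2018). For regular $F$ and a fixed value, it is $\tilde\Theta(\sqrt T)$ (Singla and Wang 2024). We show that for regular $F$ and varying values it is $\tilde\Theta(T^{3/5})$.

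### 1.2 Main Contributions

Say that rewards have *rank* $m$ if they are affine in $m$ known features of the context. All the applications in Balseiro et al. (2018, Section 5) have this form.

**Theorem 1 (Minimax Regret).** *Fix $d$, and let mean rewards be concave on $[0,1]^d$. Consider either stochastic rewards with adversarial or i.i.d. contexts, or adversarial rewards with i.i.d. contexts from a known distribution. Under complete cross-learning, the minimax regret is:*

1. *$\tilde\Theta(\min\{\sqrt{CT},\,T^{(d+1)/(d+2)}\})$ with no restriction on the rank;*
2. *$\tilde\Theta(\min\{\sqrt{CT},\,T^{(k+2)/(k+4)}\})$ for fixed rank $m\ge1$, where $k=\min\{d,m\}$;*
3. *$\tilde\Theta(\min\{\sqrt{CT},\,m^{1/5}T^{3/5},\,T^{2/3}\})$ for $d=1$, uniformly in $m\geq1$.*

| Rewards | Earlier lower bound | Earlier upper bound | Minimax regret |
|---|---|---|---|
| Concave | $\sqrt T$ | $T^{(d+1)/(d+2)}$ | $T^{(d+1)/(d+2)}$ |
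| Concave, fixed rank | $\sqrt T$ | $T^{(k+1)/(k+2)}$ | $T^{(k+2)/(k+4)}$ |
| First-price auction, regular $F$ | $\sqrt T$ | $T^{2/3}$ | $T^{3/5}$ |

*Table 1. Rates for large $C$, up to logarithmic factors. The earlier bounds are the best we know of.*

### 1.3 Related Work

Schneider and Zimmert (2023) extended the $\tilde O(\sqrt{KT})$ bound for adversarial rewards to unknown context distributions. Cross-learning has also been combined with feedback graphs on the actions. There, adversarial contexts can increase the regret (Han et al. 2020, Wen et al. 2024), but i.i.d. contexts remain free (Huang and Huang 2025). Under concavity, even i.i.d. contexts change the exponent of $T$.

Without cross-learning, Akhavan et al. (2024) obtain the rate $T^{(m+1)/(m+2)}$ for convex losses that are Lipschitz in an $m$-dimensional context. Together with the grid bound, this gives the entry $T^{(k+1)/(k+2)}$ in Table 1.

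Our exponents have appeared in other pricing models, under smoothness or curvature assumptions. Chen and Gallego (2021) obtain $T^{(m+2)/(m+4)}$ for locally quadratic revenue. Wang and Chen (2025) obtain $T^{3/5}$ when the context shifts a twice differentiable demand curve; see also Gong et al. (2026). We assume neither smoothness nor curvature.

Paes Leme et al. (2023) show that learning a regular distribution takes $\tilde\Theta(\epsilon^{-5/2})$ pricing queries. Exploring with their method and then committing gives only $T^{5/7}$. Our auction lower bound uses perturbations of the same scale as theirs, and our auction algorithm borrows their split at dyadic quantiles.

Lemmas 2 and 3 are functional versions of known bounds on Macbeath regions (Bárány and Larman 1988, Arya et al. 2022). Our proofs combine the volume-product idea of Arya et al. with the change of variables of Minty (1962) and Dudley (1974). The algorithms use successive elimination (Even-Dar et al. 2006), shared random samples as in min-hashing (Broder 1997), and the idea of skipping queries whose answers can be inferred (Kane et al. 2017). Section 3.3 follows the Bayesian method of Russo and Van Roy (2016) and Bubeck et al. (2015). The lower bounds use Assouad's method.

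## 2. Model and Preliminaries

### 2.1 Cross-Learning with Concave Rewards

The action set is $\mathcal X=[0,1]^d$, the context set $\mathcal C$ has at most $C$ elements, and $T\ge3$. The reward functions $r_t:\mathcal X\times\mathcal C\to[0,1]$ are independent across rounds. Their means $\mu_t(\cdot,c)$ are continuous and concave. In round $t$ the learner sees $c_t$, plays $x_t$, earns $r_t(x_t,c_t)$, and observes $r_t(x_t,c)$ for all $c$.

Rewards have *rank* $m$ if $r_t(x,c)=a_t(x)^\top\rho(c)+b_t(x)$ for a known map $\rho:\mathcal C\to\mathbb R^m$. We consider two regimes.

- **Stochastic rewards.** The $r_t$ are identically distributed with mean $\mu$. The contexts are an arbitrary sequence fixed in advance. By conditioning, upper bounds also cover i.i.d. contexts.
- **Adversarial rewards.** The law of each $r_t$ is chosen in advance by an adversary. The contexts are i.i.d. from a known distribution $\mathcal D$, independently of the rewards.

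In both regimes, regret is the expected shortfall against the policy $\pi(c)\in\arg\max_x\sum_t\mu_t(x,c)$. Minimax regret refers to the worst choice of $(\mathcal C,\rho)$.

For a mean function $\mu$, write
$$V(c)=\max_x\mu(x,c),\qquad \Delta_c(x)=V(c)-\mu(x,c),\qquad S_c(\delta)=\{x:\Delta_c(x)\le\delta\}.$$
If $x^*$ maximizes $\mu(\cdot,c)$, concavity gives
$$S_c(\lambda\delta)\subseteq x^*+\lambda\,(S_c(\delta)-x^*)\qquad(\lambda\ge1).\tag{1}$$

The symbols $\lesssim$ and $O$ hide constants that depend only on $d$, while $O_m$ also allows dependence on $m$. A tilde hides a power of $\log T$.

### 2.2 Geometric Tools

The following lemmas are proved in the Appendix.

**Lemma 1 (Box Coordinates).** *Let $\Lambda_n=2n^{3/2}$. Every bounded convex $K\subset\mathbb R^n$ of positive volume has affine coordinates in which $[-1,1]^n\subseteq K\subseteq[-\Lambda_n,\Lambda_n]^n$. They can be taken linear if $K=-K$. Call the $2^n$ boxes $\prod_i\pm[\frac12,1]$ the corners of $K$. If a set meets every corner, its convex hull contains $[-\frac12,\frac12]^n$.*

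Put $\Lambda=\Lambda_d$ and $K^+=K+\Lambda(K-K)$. This operation is monotone and commutes with affine maps. By Lemma 1, $\operatorname{vol}K^+\lesssim\operatorname{vol}K$.

The next lemma says that contexts fall into few classes with similar near-optimal sets.

**Lemma 2 (Context Classes).** *Let $\mu$ have rank $m$ and values in $[0,1]$; concavity is not needed. For $\eta\in(0,1]$, the contexts can be split into at most $\min\{C,O_m(\eta^{-m/2})\}$ classes. Each class has a representative $c'$ such that every $c$ in the class satisfies*
$$S_{c'}(\eta/5)\subseteq S_c(\eta),\qquad S_c(12\eta)\subseteq S_{c'}(37\eta).$$

The last lemma says that most actions have a large neighborhood on which no context's gap grows much.

**Lemma 3 (Flat Regions).** *Let $\mu$ be concave with rank $m\geq1$, and let $\epsilon\in(0,1]$. For interior points $x$ of $\mathcal X$ there are symmetric convex bodies $M(x)$, with $x+M(x)\subseteq\mathcal X$, such that:*

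*(a) for all $c$ and all $\theta\ge V(c)+\epsilon$, the function $g=\theta-\mu(\cdot,c)$ is at most $2g(x)$ on $x+M(x)$;*

*(b) for every integer $L\ge1$, $\int_{\mathcal X}\min\{2^L,1/\operatorname{vol}M(x)\}\,dx\lesssim L^d(m/\epsilon)^{d/2}$.*

## 3. Algorithms for Cross-Learning with Concave Rewards

We give two algorithms for stochastic rewards, suited to $m\le d$ and $m>d$ respectively, and then treat adversarial rewards.

Both stochastic algorithms play only points of a random list drawn before round 1, and they consult only the current context. In their analysis we may therefore discard contexts that never occur and assume $C\le T$. In particular, their bounds extend to infinite context sets.

Let $\bar r_n(y,c)$ be the average of the first $n$ rewards observed for list point $y$ in context $c$, and let $\omega(n)=\sqrt{2\log T/n}$. Let $\mathcal E$ be the event that every such observed average is within $\omega(n)$ of $\mu(y,c)$. Then $\Pr[\mathcal E]\ge1-2/T$.

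To see this, give each list point its own i.i.d. stack of rewards. By Hoeffding's inequality and a union bound over $n$ and $c$, a stack violates the condition with probability at most $2T^{-2}$. Whether a point is ever played is independent of its own stack, and at most $T$ points are played.

### 3.1 HULL.CL for Stochastic Rewards

Each context shrinks its own search region. It always tests the earliest list points in that region, so contexts with similar regions tend to test the same points.

**Algorithm HULL.CL.** The parameters are $\epsilon=2^{-L}$ and an integer $q$. Let $\epsilon_i=2^{-i}$ and $n_i=\lceil2\epsilon_i^{-2}\log T\rceil$. Draw an infinite list of independent uniform points of $\mathcal X$. In each round, given context $c$:

1. Set $A=\mathcal X$.
2. For phases $\ell=1,\dots,L$:
   - Let $G$ be the first $q$ list points in $A$. If there are fewer, play any list point and end the round.
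   - For stages $i=1,\dots,\ell$: if some $y\in G$ has been played fewer than $n_i$ times, play it and end the round. Otherwise, delete each $y$ whose average $\bar r_{n_i}(y,c)$ is more than $3\epsilon_i$ below the best in $G$.
   - Set $A=(\operatorname{conv}G)^+$.
3. Play any point of $G$.

The analysis needs only the following consequence of concavity, which we use again in Section 5:
$$S_c(\delta)\text{ is convex and }\operatorname{vol}S_c(\lambda\delta)\le(8\lambda)^d\operatorname{vol}S_c(\delta)\quad\text{for all }c,\ \delta>0,\ \lambda\ge1.\tag{2}$$

**Theorem 2 (Regret of HULL.CL).** *Assume (2) and $\epsilon\geq1/T$. For a suitable $q=O(\log T)$, the regret is*
$$O\big(T\epsilon+\min\{C,O_m(\epsilon^{-m/2})\}\,\epsilon^{-1}\log^2T\big).$$
*Tuning $\epsilon$ gives $\tilde O(\sqrt{CT})$ or $\tilde O_m(T^{(m+2)/(m+4)})$.*

*Proof.* By (2), a uniform point of $\mathcal X\cap S_c(12\epsilon_\ell)^+$ lies in a given corner of $S_c(\epsilon_\ell)$ with probability $\gtrsim1$. We can therefore choose $q=O(\log T)$ so that, with probability at least $1-1/T$, for all $c$ and $\ell$ the first $q$ list points in $S_c(12\epsilon_\ell)^+$ meet every corner of $S_c(\epsilon_\ell)$. Assume this event and $\mathcal E$. Their failure adds $O(1)$ to the regret.

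We claim that at the start of phase $\ell$,
$$S_c(\epsilon_\ell)\subseteq A\subseteq S_c(12\epsilon_\ell)^+.\tag{3}$$
This holds for $\ell=1$. If it holds for $\ell$, then $G$ contains a point in each corner of $S_c(\epsilon_\ell)$. Averages at stage $i$ have error at most $\epsilon_i$. Hence these corner points are never deleted, and every survivor of stage $i$ has gap at most $\epsilon_\ell+5\epsilon_i\le6\epsilon_i$.

At the end of the phase, $\operatorname{conv}G\subseteq S_c(6\epsilon_\ell)=S_c(12\epsilon_{\ell+1})$. In box coordinates for $S_c(\epsilon_\ell)$, the hull contains $[-\frac12,\frac12]^d$. Thus $(\operatorname{conv}G)^+\supseteq[-\Lambda,\Lambda]^d\supseteq S_c(\epsilon_\ell)$, which proves (3) for $\ell+1$.

A play at stage $i$ has gap at most $12\epsilon_i$, and each point receives at most $n_i$ such plays. So the phase-$\ell$ plays of one point cost $O(\epsilon_\ell^{-1}\log T)$ in total, over all contexts.

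It remains to count the points used in phase $\ell$. Apply Lemma 2 with $\eta=\epsilon_\ell$ and fix a class. For all its contexts, (3) gives
$$K_1:=S_{c'}(\epsilon_\ell/5)\ \subseteq\ A\ \subseteq\ S_{c'}(37\epsilon_\ell)^+=:K_2.$$
Every point used by the class thus lies in $K_2$ and comes no later than the $q$th list point in $K_1$. The expected number of such points is $q\operatorname{vol}(K_2\cap\mathcal X)/\operatorname{vol}K_1$, which is $O(q)$ by (2).

Summing over classes and phases gives the second term of the bound. Step 3 costs at most $6\epsilon$ per round. Finally, take $\epsilon\asymp\sqrt{C/T}$ or $\epsilon\asymp T^{-2/(m+4)}$. ∎

### 3.2 LAZY-UCB.CL for Stochastic Rewards

When $m>d$ there are too many context classes, so we count actions instead. The algorithm keeps a fine list of actions, but explores one only if concavity does not already determine its gap up to a constant factor. The permitted factor grows slowly along the list, which absorbs the error of repeated inference.

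**Algorithm LAZY-UCB.CL.** Given $\epsilon\in[1/T,1]$, let $L$ be the least integer with $2^L\ge(3/\epsilon)^d\log(T(3/\epsilon)^d)$. For $s=1,\dots,L$, draw $2^s$ independent uniform points, called *generation* $s$, and set $\beta_s=\frac32+\frac s{2L}$. In each round, given context $c$:

1. Let $\mathcal F$ consist of all concave $f:\mathcal X\to[0,1]$ such that $|f(y)-\bar r_n(y,c)|\le\omega(n)$ whenever $y$ has been played $n\ge1$ times. If $\mathcal F$ is empty, play any list point and end the round.
2. Set
$$\theta=\epsilon+\sup_{f\in\mathcal F,\,x\in\mathcal X}f(x),\qquad g^+(y)=\sup_{f\in\mathcal F}(\theta-f(y)),\qquad g^-(y)=\inf_{f\in\mathcal F}(\theta-f(y)).$$
A point $y$ of generation $s$ is *open* if $g^+(y)>\beta_sg^-(y)$.
3. Play an open point of the earliest possible generation. If none is open, play a list point minimizing $g^-$.

**Theorem 3 (Regret of LAZY-UCB.CL).** *The regret is $\tilde O\big(T\epsilon+\sqrt{T\min\{(m/\epsilon)^{d/2},\epsilon^{-d}\}}\big)$. Tuning $\epsilon$ gives*
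$$\tilde O\big(\min\{m^{d/(d+4)}T^{(d+2)/(d+4)},\ T^{(d+1)/(d+2)}\}\big).$$

The main step is to confine all exploration to one small set, whatever the contexts and observations are.

**Lemma 4 (Few Points Are Explored).** *There is a subset $J$ of the list, determined by the list and $\mu$, with*
$$\mathbb E|J|=\tilde O(\min\{(m/\epsilon)^{d/2},\epsilon^{-d}\})$$
*and the following property. Let $c$ be any context, and let $\mathcal F$ be any family of concave functions into $[0,1]$ that contains $\mu(\cdot,c)$. With openness defined as in step 2, every open point of the earliest possible generation lies in $J$.*

*Proof.* The whole list gives the bound $\tilde O(\epsilon^{-d})$. For the other bound, take $M(x)$ from Lemma 3 and put $\lambda=1/(200L)$. For a point $x$ of generation $s\ge2$, use box coordinates for $M(x)$. Call $x$ *surrounded* if generation $s-1$ meets every corner of $x+M(x)$ and also meets $x+\lambda[-\frac12,\frac12]^d$. Let $J$ consist of generation 1 and all later points that are not surrounded.

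Each of these $2^d+1$ boxes has volume at least $\kappa\operatorname{vol}M(x)$, where $\kappa=(\lambda/2\Lambda)^d$. By Lemma 3(b), the expected contribution of generation $s$ to $J$ is at most
$$(2^d+1)\int_{\mathcal X}2^se^{-2^{s-1}\kappa\operatorname{vol}M(x)}dx\lesssim\frac1\kappa\int_{\mathcal X}\min\Big\{2^L,\frac1{\operatorname{vol}M(x)}\Big\}dx\lesssim L^{2d}(m/\epsilon)^{d/2}.$$
Since $L=O(\log T)$, the size bound follows.

Now suppose that $x$ is surrounded and that no point of generation $s-1$ is open. We show that $x$ is not open. Write $g=\theta-\mu(\cdot,c)$ and $g_f=\theta-f$ for $f\in\mathcal F$. These functions are convex and positive.

At each corner point $z$ of generation $s-1$, Lemma 3(a) gives
$$g^+(z)\le2g^-(z)\le2g(z)\le4g(x).$$
By Lemma 1, every $g_f$ is therefore at most $4g(x)$ on $x+[-\frac12,\frac12]^d$.

Let $y=x+\lambda u$ belong to generation $s-1$, with $u\in[-\frac12,\frac12]^d$. We have
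$$y=(1-\lambda)x+\lambda(x+u),\qquad x=\frac{y+\lambda(x-u)}{1+\lambda}.$$
Convexity then gives $|g_f(x)-g_f(y)|\le4\lambda g(x)$ for all $f\in\mathcal F$. Taking $f=\mu(\cdot,c)$ shows that $g(x)\le2g(y)\le4g^-(y)$. Hence $|g_f(x)-g_f(y)|\le16\lambda g^-(y)$, and
$$\frac{g^+(x)}{g^-(x)}\le\frac{\beta_{s-1}+16\lambda}{1-16\lambda}\le\beta_{s-1}+96\lambda\le\beta_s.\qquad∎$$

*Proof of Theorem 3.* Call the list *dense* if it meets every axis-parallel cube of side $\epsilon$ in $\mathcal X$. Each such cube contains a cell of the grid with $\lceil2/\epsilon\rceil$ cells per axis. So the list is dense with probability at least $1-1/T$.

Any $f\in\mathcal F$ is at least $f(x)-\epsilon$ on the cube $(1-\epsilon)x+\epsilon\mathcal X$. A dense list therefore satisfies
$$\min_y g^-(y)\le2\epsilon.\tag{4}$$

Assume density and $\mathcal E$. Then $\mu(\cdot,c)\in\mathcal F$ and $\Delta_c\le g^+$. A round with no open point costs at most $4\epsilon$, by (4). An open point $x$ with $n\ge1$ previous plays satisfies
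$$\Delta_c(x)\le g^+(x)\le3\big(g^+(x)-g^-(x)\big)\le6\omega(n).$$
All open points that are played lie in $J$. By Cauchy–Schwarz, these plays cost $O(\sqrt{|J|T\log T})$ in total. Take expectations and apply Lemma 4.

Finally, take $\epsilon=(m^{d/2}/T)^{2/(d+4)}$ or $\epsilon=T^{-1/(d+2)}$, whichever is smaller. ∎

### 3.3 Adversarial Rewards and Stochastic Contexts

For $\epsilon\in[1/T,1]$, let
$$N(\epsilon)=\min\{C,\ O_m(\epsilon^{-m/2}),\ (m/\epsilon)^{d/2},\ \epsilon^{-d}\}.$$

**Theorem 4 (Adversarial Rewards).** *For i.i.d. contexts from a known distribution, some algorithm has regret $\tilde O(T\epsilon+\sqrt{N(\epsilon)T})$. In particular, the tuned rates of Theorems 2 and 3 are attainable.*

The proof is by minimax duality and does not give an efficient algorithm. It rests on a small set of actions that exposes any function promising more than $\mu$ does.

**Lemma 5 (Witness Sets).** *For concave $\mu$ of rank $m$, there is a set $J\subset\mathcal X$ of size $\tilde O(N(\epsilon))$ with the following property. If $f:\mathcal X\to[0,1]$ is continuous and concave, $c$ is a context, and $\delta:=\max f-V(c)>4\epsilon$, then some $x\in J$ satisfies*
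$$\Delta_c(x)+\delta\le17\,|f(x)-\mu(x,c)|.$$

*Proof.* **The last two terms of $N(\epsilon)$.** Fix a dense list for which the set $J$ of Lemma 4 has at most four times its expected size. Take $\mathcal F=\{f,\mu(\cdot,c)\}$. Then $g^+\ge\Delta_c+\delta>4\epsilon$ everywhere, so (4) shows that some point is open. An earliest open point $x$ lies in $J$, and
$$|f(x)-\mu(x,c)|=g^+(x)-g^-(x)\ge g^+(x)/3.$$

**The first two terms.** Let $R=370\Lambda$. For each power of two $\eta\in(\epsilon/4,1]$ and each representative $c'$ from Lemma 2, take box coordinates for $S_{c'}(\eta/5)$. Add to $J$ all points of $\mathcal X\cap[-R-3,R+3]^d$ that are integral in these coordinates. This adds $O(1)$ points per class.

Given $f$ and $c$, choose $\eta\in(\delta/16,\delta/8]$ and use the coordinates of the class of $c$. By Lemma 2 and (1),
$$Q:=[-1,1]^d\subseteq S_c(\eta),\qquad S_c(12\eta)\subseteq[-R,R]^d.$$
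If some vertex $x$ of $Q$ has $f(x)<V(c)-2\eta$, then $|f(x)-\mu(x,c)|\ge\eta$ and $\Delta_c(x)+\delta\le17\eta$, so we are done.

Otherwise $f\ge V(c)-2\eta$ on $Q$. Let $a$ maximize $f$, and put $s=\min\{\frac12,(R+2)/\|a\|_\infty\}$. The cube $(1-s)Q+sa$ has side at least 1 and lies in $\mathcal X\cap[-R-3,R+3]^d$, so it contains some $x\in J$. By concavity,
$$f(x)-\mu(x,c)\ge\Delta_c(x)-2\eta+s\delta.$$
If $s=\frac12$, the right side is at least $\Delta_c(x)+\delta/4$. If $s<\frac12$, then $\|x\|_\infty>R$, so $\Delta_c(x)>12\eta$ and the right side is at least $\Delta_c(x)/2+\delta/4$. ∎

*Proof of Theorem 4.* **Reduction to a prior.** Restrict actions to $[1/T,1-1/T]^d$, which costs $O(1)$ by concavity, and rescale this cube to $\mathcal X$. All means are now $O(T)$-Lipschitz. Rounding to a grid of mesh $T^{-2}$ thus changes their values by $O(1/T)$. Restrict both the learner and $\pi$ to this grid.

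Let the learner replace each observed reward by a Bernoulli variable with that mean. There are then finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret under every finitely supported prior on the adversary's choices.

**The strategy.** Condition on the history before round $t$. Put
$$\mu=\mathbb E\mu_t,\qquad f_{c,a}=\mathbb E[\mu_t(\cdot,c)\mid\pi(c)=a],\qquad \delta_{c,a}=\max f_{c,a}-V(c).$$
The function $\mu$ is concave and has rank $m$, so Lemma 5 gives a set $J$. If $\delta_{c,a}>4\epsilon$, let $x_{c,a}\in J$ be a witness for $f_{c,a}$. Otherwise let $x_{c,a}$ maximize $\mu(\cdot,c)$. Round these points, and $J$, to the grid.

On seeing $c$, draw $a$ from the posterior of $\pi(c)$ and play $x_{c,a}$. Let $p$ be the resulting law of the action when $c\sim\mathcal D$.

**The regret.** Put $e_{c,a}(x)=f_{c,a}(x)-\mu(x,c)$. By Lemma 5 and Cauchy–Schwarz, the regret in this round is at most
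$$\begin{aligned}\mathbb E_{c,a}\big[\delta_{c,a}+\Delta_c(x_{c,a})\big]&\le O(\epsilon)+17\,\mathbb E_{c,a}\big[\mathbb 1\{x_{c,a}\in J\}\,|e_{c,a}(x_{c,a})|\big]\\&\le O(\epsilon)+17\sqrt{|J|\;\mathbb E_{c,a}\big[p(x_{c,a})\,e_{c,a}(x_{c,a})^2\big]}.\end{aligned}$$
The last step uses $\mathbb E_{c,a}[\mathbb 1\{x_{c,a}\in J\}/p(x_{c,a})]\le|J|$.

Given the history, the action is independent of the adversary's choice. By cross-learning, the bit for context $c$ is observed whichever context occurs. By Pinsker's inequality, the mutual information $I_t(c)$ between $\pi(c)$ and this round's observations therefore satisfies
$$I_t(c)\ge2\,\mathbb E_a\sum_xp(x)e_{c,a}(x)^2.$$
The round thus costs $O(\epsilon+\sqrt{|J|\,\mathbb E_cI_t(c)})$. For each $c$, the chain rule bounds $\sum_t\mathbb EI_t(c)$ by the entropy of $\pi(c)$, which is $O(\log T)$. Summing over $t$ with Cauchy–Schwarz completes the proof. ∎

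## 4. Regret Lower Bounds

One construction gives all three lower bounds in Theorem 1. They also apply to partial cross-learning, which reveals less.

**Theorem 5 (Lower Bound with Stochastic Rewards and Contexts).** *Let $k\le d$ and $B\le T^{1/(k+2)}$ be positive integers. There is a family of instances of rank $(k+1)B^k-1$, with stochastic rewards and uniformly distributed i.i.d. contexts, on which every algorithm has average regret*
$$\gtrsim\min\{\sqrt{CT},\ B^{k/(k+4)}T^{(k+2)/(k+4)}\}.$$

We use the following form of Assouad's argument. For $\sigma\in\{\pm1\}^N$, let $\sigma^j$ denote $\sigma$ with coordinate $j$ flipped.

**Lemma 6.** *Consider instances indexed by $\sigma$, with i.i.d. contexts uniform on $\{1,\dots,N\}$. Suppose that there are disjoint action sets $\mathcal X_1,\dots,\mathcal X_N$ such that, for all $\sigma$, $j$ and $x$:*

*(i) the KL divergence between the feedback laws of $x$ under $\sigma$ and $\sigma^j$ is at most $\kappa\,\mathbb 1\{x\in\mathcal X_j\}$;*

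*(ii) $\Delta_j^\sigma(x)+\Delta_j^{\sigma^j}(x)\ge\gamma$.*

*If $\kappa T\le N/2$, every algorithm has regret at least $\gamma T/4$ on average over $\sigma$.*

*Proof.* Let $P_\sigma$ be the law of the history, including the algorithm's randomness. By the chain rule and disjointness, $\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le\kappa T$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^j})$ over $\sigma$ and $j$ is at most $\frac12$.

The context $c_t$ is independent of the past. Given $c_t=j$, condition (ii) shows that the round-$t$ regrets under $\sigma$ and $\sigma^j$ sum to at least $\gamma(1-\mathrm{TV}(P_\sigma,P_{\sigma^j}))$. Average over $\sigma$ and $j$, and sum over $t$. ∎

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac14]$ and 0 on $[\frac13,\infty)$. Define $\varphi(u)=\alpha u_1\chi(\|u\|)$ on $\mathbb R^k$. Here $\alpha\in(0,\frac14]$ is a constant small enough that the gradient and Hessian of $\varphi$ have norm at most 1. Note that $|\varphi|\le\frac12$.

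*Proof of Theorem 5.* Rewards will depend only on the first $k$ coordinates, so we may take $d=k$. Let
$$n_0=\max\{(4TB^2)^{1/(k+4)},\ (4TB^2/C)^{1/4}\}.$$
Since $T\ge B^{k+2}$, we have $n_0\ge B$. Choose a multiple $n$ of $B$ in $[n_0,2n_0]$. Set $N=\min\{C,n^k\}$ and $\eta=B/n^2\le1$. Then $4T\eta^2\le N$.

**The instances.** Divide $\mathcal X$ into *blocks* of side $1/B$, and the blocks into *cells* of side $1/n$. Choose $N$ open cells $\mathcal X_j$, with centers $z_j$. Let $o_j$ be the center of the block containing $\mathcal X_j$.

Define $H$ by $H(0)=H'(0)=0$, with $H''=B$ on $[-\frac1{2B},\frac1{2B}]$ and $H''=0$ elsewhere. Put
$$f_j(x)=B\langle z_j-o_j,x\rangle-\sum_{i=1}^kH(x_i-o_{j,i}),\qquad \psi_j(x)=\eta\,\varphi(n(x-z_j)).$$
The function $f_j$ is concave, and $|f_j|\le k$ because $|H'|\le\frac12$. On the block of $j$, it equals a constant minus $\frac B2\|x-z_j\|^2$. The perturbation $\psi_j$ has compact support in $\mathcal X_j$, and its Hessian has norm at most $B$.

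Under $\sigma$, let $Y_t(x)\in\{\pm1\}$ have mean $\sum_i\sigma_i\psi_i(x)$, independently across rounds. Set
$$r_t(x,j)=\frac12+\frac1{4k}\Big(f_j(x)+\mathbb 1\{x\text{ is in the block of }j\}\,Y_t(x)\Big)\in[0,1].$$

The mean is concave, since inside the block the curvature of $f_j$ dominates that of the perturbations, and elsewhere only $f_j$ remains.

For the rank, give each block $k+1$ feature coordinates. Let $\rho(j)$ contain $(1,z_j-o_j)$ in the coordinates of its own block and zeros elsewhere. The reward is linear in $\rho(j)$. These vectors lie in an affine hyperplane, so the rewards have rank $(k+1)B^k-1$.

**Information.** The feedback for all contexts is a known function of $x_t$ and the single sign $Y_t(x_t)$. Flipping $\sigma_j$ changes the law of this sign only when $x_t\in\mathcal X_j$. Bounding KL by $\chi^2$, the divergence is at most $4\psi_j^2/(1-\psi_j^2)\le2\eta^2$. Thus (i) holds with $\kappa=2\eta^2$, and $\kappa T\le N/2$.

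**Separation.** Let $\bar\mu$ be the average of the mean rewards of context $j$ under $\sigma$ and $\sigma^j$. It is concave and has a local maximum at $z_j$, hence a global maximum there. At $z_j+\sigma_j\alpha e_1/n$, the mean under $\sigma$ exceeds $\bar\mu(z_j)$ by
$$\frac1{4k}\Big(\alpha^2\eta-\frac{B\alpha^2}{2n^2}\Big)=\frac{\alpha^2\eta}{8k}.$$
The same holds under $\sigma^j$ at the reflected point. Therefore
$$\Delta_j^\sigma(x)+\Delta_j^{\sigma^j}(x)=V^\sigma(j)+V^{\sigma^j}(j)-2\bar\mu(x)\ge\frac{\alpha^2\eta}{4k}.$$
Lemma 6 gives regret $\gtrsim T\eta\gtrsim TB/n_0^2$, which is the claimed bound. ∎

*Proof of Theorem 1.* The upper bounds are Theorems 2–4. For the lower bounds, apply Theorem 5 as follows.

1. Take $k=d$ and $B=\lfloor T^{1/(d+2)}\rfloor$.
2. Take $k=\min\{d,m\}$ and $B=1$.
3. Take $k=1$ and $B=\min\{\lfloor(m+1)/2\rfloor,\lfloor T^{1/3}\rfloor\}$. ∎

## 5. Applications

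### 5.1 Concave Rewards with Exogenous Costs

A firm sees input prices $s_t\in[0,1]^d$, buys quantities $x\in[0,1]^d$, and earns $r_t(x)-\langle s_t,x\rangle$. The revenue functions $r_t$ are i.i.d. and take values in $[0,1]$, with an unknown concave mean. This is the continuous version of the exogenous-cost problem of Balseiro et al. (2018).

With constant prices, the optimal regret is $\tilde\Theta(\sqrt T)$. With varying prices it is $\tilde\Theta(T^{(d+2)/(d+4)})$, even though the firm knows each cost and can subtract it. The upper bound is Theorem 3, after rescaling the rewards. For the lower bound, the instances of Theorem 5 with $B=1$ and $k=d$ have exactly this form, with prices $(\mathbf 1-z_j)/(4d)$.

### 5.2 Bidding in First-Price Auctions

In round $t$ the bidder sees a value $v_t\in[0,1]$ from a sequence fixed in advance. She bids $b_t\in[0,1]$ and learns whether $b_t\ge h_t$. The highest competing bids $h_t\in[0,1]$ are i.i.d. with unknown distribution function $F$. Her mean utility is $u(b,v)=(v-b)F(b)$.

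Call $F$ *regular* if $1/F$ is convex on $\{b\in[0,1]:F(b)>0\}$. In the smooth case this says that the virtual cost $b+F/F'$ is nondecreasing. Every log-concave $F$ is regular. A regular $F$ is continuous on the set where it is positive.

On that set, the superlevel sets $\{b:u(b,v)\ge\theta\}$ are intervals. For $\theta\ge0$, they are defined by the concave inequality $v-b-\theta/F(b)\ge0$. For $\theta<0$, note that $u$ is nonnegative below $v$ and nonincreasing above it.

**Theorem 6 (Regret of Learning to Bid).** *With at most $C$ distinct values and regular $F$, the minimax regret is $\tilde\Theta(\min\{\sqrt{CT},T^{3/5}\})$. The lower bound holds for log-concave $F$ and i.i.d. values from a known distribution.*

The same result holds for dynamic pricing with variable cost and regular demand, by taking price $1-b$ and cost $1-v$.

*Proof of the lower bound.* Put $n=\lceil\max\{T^{1/5},(T/C)^{1/4}\}\rceil$, $N=\min\{C,n\}$ and $w=1/(4n)$. Divide $[\frac14,\frac12]$ into cells of length $w$, and choose $N$ of them, with centers $z_j$. The values are $v_j=2z_j$. Using $\varphi$ in dimension one, set
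$$F_\sigma(b)=b+\frac{w^2}4\sum_j\sigma_j\,\varphi\Big(\frac{b-z_j}w\Big).$$
For all $\sigma\in[-1,1]^N$ we have $F_\sigma'\ge\frac12$ and $F_\sigma F_\sigma''\le\frac14\le(F_\sigma')^2$. So $F_\sigma$ is a log-concave distribution function.

On the cells, $F_\sigma\in[\frac15,\frac35]$, and flipping $\sigma_j$ changes it by at most $w^2/4$. Condition (i) of Lemma 6 therefore holds with $\kappa=w^4$, and $\kappa T\le N/2$.

The average of the utilities for $v_j$ under $\sigma$ and $\sigma^j$ is the utility with $\sigma_j=0$. On cell $j$ it equals $z_j^2-(b-z_j)^2$. Its superlevel sets are intervals, so its strict local maximum at $z_j$ is global.

Let $s=\alpha/32$. At $b=z_j+\sigma_jsw$ we have $v_j-b\ge\frac14$. The utility under $\sigma$ at this bid exceeds $z_j^2$ by at least $w^2(\alpha s/16-s^2)=s^2w^2$. Condition (ii) follows as in Theorem 5, with $\gamma=2s^2w^2$. The regret is thus $\gtrsim T/n^2$, as claimed. ∎

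*Proof of the upper bound.* The utility need not be concave. We first cut the bid range into pieces on which (2) holds. Let $\epsilon\le\frac12$ be a power of two of order $\min\{\sqrt{C/T},T^{-2/5}\}$.

**Finding the pieces.** By Bernstein's inequality, bidding $b$ for $O(\epsilon^{-1}\log T)$ rounds gives an estimate with $|\hat F(b)-F(b)|\le(F(b)+\epsilon)/4$, except with probability $T^{-3}$.

For each $\tau\in\{\frac12,\frac14,\dots,\epsilon\}$, run a binary search on the multiples of $\epsilon$, starting from $\hat F(-\epsilon)=0$ and $\hat F(1)=1$. It finds $b_\tau$ with $\hat F(b_\tau-\epsilon)<\tau\le\hat F(b_\tau)$. All the searches together take $\tilde O(1/\epsilon)=\tilde O(\sqrt T)$ rounds. Assume that all estimates are accurate. Then
$$F(b_\tau)\ge\tau/2,\qquad F(b_\tau-\epsilon)\le2\tau.$$

Remove the intervals $(b_\tau-\epsilon,b_\tau)$ from $[b_\epsilon,1]$. This leaves $O(\log T)$ closed *pieces*, and every piece $[p,p']$ satisfies $F(p')\le8F(p)$. Indeed, suppose not. Since $F(p)\ge\epsilon/2$, some threshold $\tau$ lies in $(2F(p),4F(p)]$. Then $p<b_\tau$ and $p'>b_\tau-\epsilon$, so the piece meets a removed interval.

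If $v<b_\epsilon$, no bid earns more than $2\epsilon$, and we bid 0. Otherwise, restricting to the pieces loses at most $2\epsilon$. A bid $b\le b_\epsilon-\epsilon$ earns at most $2\epsilon$, whereas $b_\epsilon$ earns at least 0. Any other bid $b\le v$ can be rounded up to a multiple of $\epsilon$, which lies in a piece, at a loss of at most $\epsilon$. Pieces lying entirely above $v$ can be ignored.

**Each piece satisfies (2).** Take a piece whose left endpoint is at most $v$. Its best utility $u^*$ is nonnegative, and is attained at some $b^*$. The gap of a bid $b$ within the piece is
$$F(b)\,\big[u^*/F(b)-(v-b)\big].$$
The bracket is convex and vanishes at $b^*$, and $F$ varies by a factor of at most 8. So for $s\in[0,1]$, the gap at $b^*+s(b-b^*)$ is at most $8s$ times the gap at $b$. This proves (2). Parametrizing the piece affinely by $[0,1]$ and rescaling utilities to $[0,1]$ gives an instance of rank one.

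**Combining the pieces.** Give each piece its own list. In each round, run phase 1 of HULL.CL on all relevant pieces, then phase 2, and so on, stopping at the first play. After phase $\ell$, drop each piece whose best stage-$\ell$ average is more than $3\epsilon_\ell$ below the best among the remaining pieces. If all phases finish, execute step 3 on any remaining piece.

That best average lies between the piece's optimum minus $2\epsilon_\ell$ and its optimum plus $\epsilon_\ell$. Hence the best piece is never dropped, and every survivor has optimum within $6\epsilon_\ell$ of the best. The gaps in the proof of Theorem 2 therefore at most double. Summing over pieces, the regret is
$$\tilde O\big(T\epsilon+\min\{C,\epsilon^{-1/2}\}/\epsilon\big)=\tilde O(\min\{\sqrt{CT},T^{3/5}\}).\qquad∎$$

## 6. Conclusion

Cross-learning removes the cost of contexts when actions are unrelated, but not when rewards are concave. Without further structure, the better of a grid over the actions and a separate learner for each context is already optimal. With affine contexts both can be improved, and the best exponent is $(k+2)/(k+4)$ with $k=\min\{d,m\}$.

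Several questions remain. For $d\ge2$ and growing rank, our bounds place the coefficient of $T^{(d+2)/(d+4)}$ between $m^{1/(d+4)}$ and $m^{d/(d+4)}$. Our upper bounds hide constants that are at least exponential in the dimensions, and we have not optimized running times. For adversarial rewards, we leave open the case of an unknown context distribution.

## Appendix. Omitted Proofs

### A.1 Proof of Lemma 1

John's theorem gives an ellipsoid $E$ contained in the closure of $K$ whose $n$-fold dilation about its center contains $K$. It is centered at 0 if $K=-K$. Choose coordinates in which $E$ is the ball of radius $2\sqrt n$ about the origin. This gives the two inclusions.

For any vector $u$, a point $z$ in the corner with the sign pattern of $u$ satisfies $\langle u,z\rangle\ge\frac12\|u\|_1$. The right side is the support function of $[-\frac12,\frac12]^n$, which proves the last claim. ∎

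### A.2 A Volume Estimate

Let $\phi$ be continuous and convex on a compact cube $\Omega\subset\mathbb R^n$. For an interior point $z$, define
$$M_\epsilon(z)=\{u:z\pm u\in\Omega,\ \phi(z+u)+\phi(z-u)-2\phi(z)\le\epsilon\},$$
$$\partial_\epsilon\phi(z)=\{p:\phi(y)\ge\phi(z)+\langle p,y-z\rangle-\epsilon\ \text{ for all }y\in\Omega\}.$$
Both are convex bodies, and $M_\epsilon(z)$ is symmetric. In the next lemma, constants depend only on $n$.

**Lemma 7.**

*(a) If $g\ge\epsilon$ is convex and $g(z+u)+g(z-u)-2g(z)\le\epsilon$, then $|g(z+su)-g(z)|\le|s|\,g(z)$ for $|s|\le1$.*

*(b) $\operatorname{vol}M_\epsilon(z)\cdot\operatorname{vol}\partial_\epsilon\phi(z)\gtrsim\epsilon^n$.*

*(c) Suppose that $\max\phi-\min\phi\le W$ and $\epsilon\le W$. If $Q$ is an axis-parallel box whose threefold dilation about its center lies in $\Omega$, then $\int_Q\operatorname{vol}\partial_\epsilon\phi(z)\,dz\lesssim(W\epsilon)^{n/2}$.*

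*Proof.* (a) We have $g(z\pm u)\le2g(z)+\epsilon-g(z\mp u)\le2g(z)$. Convexity gives $g(z\pm su)\le(1+|s|)g(z)$. The lower bound follows from $g(z+su)\ge2g(z)-g(z-su)$.

(b) After subtracting a linear function, assume that $z$ minimizes $\phi$. Set $\phi=+\infty$ outside $\Omega$. The support function of $P=\partial_\epsilon\phi(z)$ is
$$h(u)=\inf_{s>0}\frac{\phi(z+su)-\phi(z)+\epsilon}s$$
(Hiriart-Urruty and Lemaréchal 1993, Theorem XI.2.1.1).

Suppose that $h(u)+h(-u)<\epsilon$. Choose parameters $s,s'$ whose two quotients sum to less than $\epsilon$. The quotients are at least $\epsilon/s$ and $\epsilon/s'$, so $s,s'>1$. By convexity, they are then at least $\phi(z+u)-\phi(z)$ and $\phi(z-u)-\phi(z)$. Hence $u\in M_\epsilon(z)$.

By Lemma 1, there are a point $p_0$ and an invertible matrix $A$ with $P\subseteq p_0+A[-\Lambda_n,\Lambda_n]^n$ and $\operatorname{vol}P\ge|\det A|$. Thus $h(u)+h(-u)\le2\Lambda_n\|A^\top u\|_1$. So $M_\epsilon(z)$ contains $\{u:\|A^\top u\|_1<\epsilon/(2\Lambda_n)\}$, which has volume $\gtrsim\epsilon^n/|\det A|$.

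(c) Dividing $\phi$ and $\epsilon$ by $W$ reduces the claim to $W=1$. Rescaling the axes leaves the integral unchanged, so assume $Q=[0,1]^n$. For $z\in Q$ and $p\in\partial_\epsilon\phi(z)$, testing $y=z\pm e_i$ gives $|p_i|\le2$. Thus $z+p\in[-2,3]^n$.

For two such pairs, adding the defining inequalities gives $\langle p-p',z-z'\rangle\ge-2\epsilon$. If $z+p=z'+p'$, it follows that $\|z-z'\|^2\le2\epsilon$. The map $(z,p)\mapsto(z,z+p)$ preserves volume. By Fubini's theorem, the set of all pairs has volume at most $5^n(2\epsilon)^{n/2}$. ∎

### A.3 Proof of Lemma 2

Singleton classes give the bound $C$. For the other bound, identify $c$ with $\rho(c)$ and let $K$ be the convex hull of the contexts. Passing to its affine hull only lowers $m$, so assume that $K$ has full dimension. The case of a single point is trivial.

Use box coordinates for $K$, and extend $\mu(x,\cdot)$ affinely to $\Omega=[-3\Lambda_m,3\Lambda_m]^m$. Its values lie in $[0,1]$ on $[-1,1]^m$, so its gradient has $\ell_1$ norm at most $\frac12$. Therefore $V=\sup_x\mu(x,\cdot)$ is continuous and convex, and varies by at most $3\Lambda_m$ on $\Omega$.

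Put $\epsilon=\eta/5$, take $\phi=V$, and let $Z_c=c+\frac12M_\epsilon(c)$. Then $Z_c\subseteq[-2\Lambda_m,2\Lambda_m]^m$.

For $z\in Z_c$ we have $\partial_\epsilon V(c)\subseteq\partial_{2\epsilon}V(z)$. Indeed, for $p\in\partial_\epsilon V(c)$, the function
$$g(y)=V(y)-V(c)-\langle p,y-c\rangle+2\epsilon$$
is at least $\epsilon$ and has $g(c)=2\epsilon$. Lemma 7(a) gives $g(z)\le3\epsilon$, so $g\ge g(z)-2\epsilon$ on $\Omega$, as required.

By Lemma 7(b), the integral of $\operatorname{vol}\partial_{2\epsilon}V$ over each $Z_c$ is therefore $\Omega_m(\epsilon^m)$. By Lemma 7(c), applied to $4^m$ cubes of side $\Lambda_m$, its integral over $[-2\Lambda_m,2\Lambda_m]^m$ is $O_m(\epsilon^{m/2})$. So a maximal family of contexts with disjoint sets $Z_c$ has $O_m(\epsilon^{-m/2})$ members. These are the representatives.

Assign each context $c$ to a representative $c'$ with $Z_c\cap Z_{c'}\ne\emptyset$. For any action $x$, apply Lemma 7(a) to $V-\mu(x,\cdot)+\epsilon$, comparing both $c$ and $c'$ with a common point of the two sets. This gives
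$$\tfrac13\big(\Delta_{c'}(x)+\epsilon\big)\le\Delta_c(x)+\epsilon\le3\big(\Delta_{c'}(x)+\epsilon\big).$$
Hence $\Delta_{c'}(x)\le\epsilon$ implies $\Delta_c(x)\le5\epsilon=\eta$. Likewise, $\Delta_c(x)\le12\eta$ implies $\Delta_{c'}(x)\le182\epsilon\le37\eta$. ∎

### A.4 Proof of Lemma 3

Let $K$ be as in A.3, again of full dimension, with centroid $\bar c$. Extend $\mu$ affinely to $K$; it remains concave in $x$, with values in $[0,1]$.

The Minkowski–Radon inequality states that $\bar c-(c-\bar c)/m\in K$ for every $c\in K$. Consequently, an affine function that is nonnegative on $K$ is at most $m+1$ times its value at $\bar c$ throughout $K$. This applies to
$$c\mapsto2\mu(x,c)-\mu(x+u,c)-\mu(x-u,c).$$

Take $\phi=-\mu(\cdot,\bar c)$ and $\delta=\epsilon/(m+1)$, and define $M(x)=M_\delta(x)$. For $u\in M(x)$, the displayed quantity is at most $\epsilon$ for every context. Lemma 7(a) now gives part (a).

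For part (b), take the intervals $[2^{-i-1},2^{-i}]$ with $1\le i\le L$, together with their reflections about $\frac12$. Their products form $(2L)^d$ boxes, each with its threefold dilation inside $\mathcal X$. On each such box $Q$, parts (b) and (c) of Lemma 7 give
$$\int_Q\frac{dx}{\operatorname{vol}M(x)}\lesssim\delta^{-d}\int_Q\operatorname{vol}\partial_\delta\phi(x)\,dx\lesssim\delta^{-d/2}.$$
The rest of $\mathcal X$ has volume at most $d2^{-L}$, so it contributes at most $d$ to the integral. ∎
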